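# A Sharp Threshold for Local Steps in Distributed Sign Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed sign momentum runs $\tau$ local steps with learning rate $\gamma$, then moves along the sign of a moving average of the local displacements. We determine, up to an absolute constant, how long the local phase can be on $L$-smooth nonconvex functions in dimension $d$. Let $h=\gamma\tau L$ and suppose gradients are exact. If $h\le\min\{1/2,d^{-1/4}\}$, the method converges at rate $O(1/\sqrt T)$ with $\gamma$ held fixed. If $\tau\ge3$ and $30d^{-1/4}\le h\le1$, a single function makes the loss tend to infinity for all momentum coefficients and all nonsummable global learning rates. Redesigning the global step does not help. When $h$ exceeds a constant multiple of $d^{-1/4}$, every randomized method that sees only signs of local displacements or of their moving averages needs $(1/\epsilon)^{\Omega(dh^4)}$ rounds to find an $\epsilon$-stationary point, for small $\epsilon$. A randomized sign needs only $O(d/\epsilon^2)$ rounds for all $h\le1$.

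## 1 Introduction

We consider $n$ workers that share a data distribution $\mathcal D$ and solve

$$\operatorname*{minimize}_{x\in\mathbb R^d}\ f(x):=\mathbb E_{\xi\sim\mathcal D}f(x,\xi).\tag{1}$$

To save communication, each worker can take $\tau$ local steps between synchronizations. The average displacement then serves as a pseudo-gradient for a global optimizer. Lookahead (Zhang et al., 2019), SlowMo (Wang et al., 2019) and adaptive federated optimization (Reddi et al., 2021) all have this form. Yu et al. (2024) use the sign momentum rule of Lion (Chen et al., 2023) as the global optimizer and report gains over SlowMo in GPT-2 pre-training. They also report gains with a single worker, a case they call signed Lookahead.

We measure the length of the local phase by the *horizon* $h=\gamma\tau L$. With exact gradients and $h\le1$, each ingredient of the method is safe on its own: the local displacement is a descent direction, and so is the negative sign of the gradient. Their composition is less clear. The pseudo-gradient differs from the gradient by a relative error $O(h)$, and the sign can amplify this error by $\sqrt d$. The usual drift argument therefore gives descent only for $h\lesssim d^{-1/2}$. This leads us to ask:

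<p align="center"><i>How long can the local phase be before its signs stop being useful for optimization?</i></p>

### 1.1 Contributions

We show that the answer is $h\asymp d^{-1/4}$.

(a) For $h\le\min\{1/2,d^{-1/4}\}$, we prove a convergence bound that allows two momentum coefficients and does not assume bounded gradients. With exact gradients it has no error floor, even though $\gamma$ is fixed (Theorem 1).

(b) Once $h$ is a constant factor larger, the loss can tend to infinity, even with one worker and no noise (Theorem 2).

(c) Above the threshold, we construct a bounded function on which, from all but a tiny fraction of starting points, the local phase decreases *every* coordinate. This gives a lower bound of $(1/\epsilon)^{\Omega(dh^4)}$ rounds for all sign-based methods (Theorem 3). For constant $h$, the bound is exponential in $d$ with only three local steps.

(d) The exponent $dh^4$ in this construction has the best possible order (Theorem 4).

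### 1.2 Related work

*Sign methods.* Sign descent and its momentum variants were analyzed by Bernstein et al. (2018) and Sun et al. (2023). Known failures come from noise or nonsmoothness (Karimireddy et al., 2019; Parshakova et al., 2026), or from heterogeneous workers (Safaryan and Richtárik, 2021). The closest counterexamples to ours are those of Smirnova and Kravatskiy (2026), who show that the sign of a Muon update can ascend on a linear function. Like them, we use a constant update direction to make momentum irrelevant. Linear functions cannot serve here, because their pseudo-gradient equals their gradient.

*Global optimizers with local steps.* Khaled et al. (2025) analyze linear global optimizers on convex problems. Tang et al. (2023) combine local steps with randomized signs. For the deterministic sign of the aggregated displacement, the guarantee we know of is Theorem 3 of Yu et al. (2024), which we discuss in Remark 2.

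*Surrogate losses.* The pseudo-gradient is the gradient of a surrogate loss for quadratics (Charles and Konečný, 2021), but not in general (Charles and Rush, 2022). Backward error analysis produces a surrogate up to higher-order terms (Barrett and Dherin, 2021; Lim et al., 2025). Lemma 1 is a nonasymptotic form of that idea, which we use as a tool.

## 2 Distributed sign momentum

Algorithm 1 is the method of Yu et al. (2024) with SGD as the base optimizer, constant $\gamma$ and no weight decay. We divide the displacement by $\tau$, which changes no sign, and we write $\alpha_t$ for their $\eta\gamma$. Throughout, $0\le\beta_1\le\beta_2<1$.

> **Algorithm 1.** Start from $x_0$ and $m_0=0$. For $t=0,1,\dots$:
>
> 1. Each worker $i$ takes $\tau$ SGD steps with learning rate $\gamma$ from $x_t$, reaching $x^{(i)}_{t,\tau}$.
> 2. $\widehat\Delta_t=\frac1{\gamma\tau}\big(x_t-\frac1n\sum_ix^{(i)}_{t,\tau}\big)$.
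> 3. $u_{t+1}=\beta_1m_t+(1-\beta_1)\widehat\Delta_t$ and $x_{t+1}=x_t-\alpha_t\operatorname{sign}(u_{t+1})$.
> 4. $m_{t+1}=\beta_2m_t+(1-\beta_2)\widehat\Delta_t$.

*Pseudo-gradient.* Given $x$, let $y_0=x$, $g_k=\nabla f(y_k)$ and $y_{k+1}=y_k-\gamma g_k$. Define

$$\Delta(x)=\frac{x-y_\tau}{\gamma\tau}=\frac1\tau\sum_{k=0}^{\tau-1}g_k.$$

With exact gradients, $\widehat\Delta_t=\Delta(x_t)$ for any number of workers.

*Sign-based methods.* Fix $\gamma$ and $\tau$. In round $t$, a sign-based method chooses any point $x_t$. It may then observe $\operatorname{sign}\big(\sum_{s\le t}c_s\Delta(x_s)\big)$ for any nonnegative weights $c_s$ that are not all zero. After $T$ rounds it outputs any point. All choices may depend on earlier observations, on the problem parameters and on internal randomness. This class contains noiseless Algorithm 1 with any global schedule, weight decay or restarts. It also contains methods that apply momentum after the sign.

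## 3 Convergence analysis

We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1$ for the all-ones vector. All proofs are in the Appendix.

**Assumption 1.** The gradient of $f$ is $L$-Lipschitz, and $f(x_0)-\inf f\le D<\infty$.

**Assumption 2.** Given the past, the stochastic gradients are unbiased, have variance at most $\sigma^2$, and are independent across workers.

A point is $\epsilon$-stationary if $\|\nabla f(x)\|\le\epsilon$. We put $N=LD/\epsilon^2$.

### 3.1 Below the threshold

The field $\Delta$ is within relative error $O(h)$ of $\nabla f$, but within $O(h^2)$ of the gradient of

$$\Phi(x)=\frac1\tau\sum_{k=0}^{\tau-1}\Big[f(y_k)+\frac\gamma2\sum_{j<k}\|g_j\|^2\Big].$$

**Lemma 1.** Let Assumption 1 hold and $h\le1/2$. Then $\inf f\le\Phi\le f$ and $\|\nabla f\|\le\frac{10}7\|\Delta\|$. Moreover, for all $x,v$,

$$\Phi(x+v)\le\Phi(x)+\langle\Delta(x),v\rangle+\tfrac23h^2\|\Delta(x)\|\,\|v\|+L\|v\|^2.$$

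**Theorem 1.** Let Assumptions 1 and 2 hold, and let $h\le\min\{1/2,d^{-1/4}\}$. For $\alpha_t=\alpha$ and $T\ge1/(1-\beta_2)$, Algorithm 1 satisfies

$$\frac1T\sum_{t<T}\mathbb E\|\Delta(x_t)\|_1\le\frac{3D}{\alpha T}+\frac{11\alpha Ld}{1-\beta_2}+18\sigma\sqrt{\frac{d(1-\beta_1)}{n\tau}}+12\sigma h\sqrt{\frac d\tau}.$$

In particular, if $\sigma=0$ and $\alpha=\sqrt{(1-\beta_2)D/(LdT)}$, then

$$\frac1T\sum_{t<T}\|\nabla f(x_t)\|\le20\sqrt{\frac{LDd}{(1-\beta_2)T}}.$$

*Remark 1.* With exact gradients and fixed momentum, a random iterate among the first $O(dN)$ is therefore $\epsilon$-stationary with probability at least $1/2$. With noise, the bound is $O(T^{-1/4})$ if $1-\beta_1=1-\beta_2=T^{-1/2}$, $\alpha\propto T^{-3/4}$, and in addition $h=O(T^{-1/4})$.

### 3.2 Above the threshold

**Theorem 2.** Run Algorithm 1 with exact gradients. In each case below, $f$ is infinitely differentiable, $L$-smooth and bounded below, and has bounded gradient. In each case $f(x_t)\to+\infty$ and $\inf_t\|\nabla f(x_t)\|>0$.

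(a) If $\tau\ge3$ and $30d^{-1/4}\le h\le1$, there is one such $f$ that works for every $x_0$ in a half-space, all $\beta_1,\beta_2$, and all $\alpha_t\ge0$ with $\sum_t\alpha_t=\infty$.

(b) There are absolute constants $c,C,L>0$ and, for each $d\ge3$, one such $f$ that works from $x_0=0$ for all $\tau\ge2$, all $\gamma$ with $Cd^{-1/4}\le h\le c$, all $\beta_1,\beta_2$, and all constant steps $0<\alpha\le(1-\beta_2)/d$. Its derivatives of each positive order are bounded independently of $d$.

The mechanism in (a) is an analogue of Stokes drift in water waves (Stokes, 1847). On a rippled slope, gradient descent spends more time where the slope is shallow. Its average speed is therefore below the average slope, by a relative amount of order $h^2$. Oblique ripples turn this deficit into a sideways drift, which we spread over all coordinates, and the sign magnifies it to $h^2\sqrt d$. Part (b) shows that the failure needs neither a function tuned to $\gamma$ nor a rapidly varying Hessian.

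*Remark 2.* Theorem 3 of Yu et al. (2024) states an $O(T^{-1/4})$ rate with no restriction on the fixed local learning rate $\gamma$. The function in (a) satisfies its hypotheses. Along every run from the half-space, its gradient norm exceeds one fixed positive constant, so the statement needs a restriction. The proof there bounds the distance travelled in $k$ local steps by $\eta kR$, where $R$ bounds the gradients, whereas the valid bound is $\gamma kR$. With this change, an additive term $\sqrt d\,hR$ remains. For exact gradients, Theorem 1 removes this term below the threshold.

### 3.3 General sign-based methods

Theorem 2 leaves open whether a better rule could use the same signs successfully. Our main result shows that none can do so efficiently.

**Theorem 3.** There are absolute constants $c,C>0$ such that the following holds whenever $\tau\ge3$, $Cd^{-1/4}\le h\le1$ and $N\ge Ch^{-48}$.

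(a) There are an $L$-smooth $f$ with $\sup f-\inf f\le D$ and a periodic set $E\subset\mathbb R^d$ of density at most $N^{-cdh^4}$ such that

$$\operatorname{sign}\Delta(x)=\mathbf 1\quad\text{and}\quad\|\nabla f(x)\|>\epsilon\qquad\text{for all }x\notin E.$$

(b) For every sign-based method with $T$ rounds, there is a translate of $f$ on which its output is $\epsilon$-stationary with probability at most $(T+1)N^{-cdh^4}$.

Thus $O(dN)$ rounds suffice when $dh^4\le1$ and $h\le1/2$, while no fixed polynomial in $d$ and $N$ suffices when $dh^4\to\infty$. The next result shows that the set $E$ cannot be much smaller.

**Theorem 4.** Let $h\le1/2$ and $N\ge1$. There is a set $\Lambda\subset\mathbb R^d$ of at most $(401dN)^{1+32dh^4}$ points with the following property. For every $L$-smooth $f$ with $\sup f-\inf f\le D$, every translate of $\Lambda$ contains a point where $\operatorname{sign}\Delta\ne\mathbf 1$ or $\|\nabla f\|\le\epsilon$. Hence any set $E$ as in Theorem 3(a) has density at least $1/|\Lambda|$, which is $N^{-O(1+dh^4)}$ for $N\ge d\ge2$.

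*Remark 3.* Yu et al. (2024) also analyze a randomized sign as an analogue of the true one. The two can differ exponentially. Let $\mathcal S\in\{\pm1\}^d$ be random with mean $\Delta(x)/\|\Delta(x)\|$. For $h\le1$, estimate (2) below gives $\langle\nabla f,\Delta\rangle\ge\frac12\|\nabla f\|\|\Delta\|$, so

$$\mathbb Ef(x-\alpha\mathcal S)\le f(x)-\tfrac\alpha2\|\nabla f(x)\|+\tfrac12L\alpha^2d.$$

Randomized signs therefore need $O(dN)$ rounds for every $h\le1$. At constant $h$ and $\tau\ge3$, true signs need $N^{\Omega(d)}$.

## 4 Conclusion and Discussions

In the worst case, the signs of a local phase are useful up to a horizon of order $d^{-1/4}$. Beyond it, Algorithm 1 can diverge, and the round complexity of every sign-based method has an exponent of order at least $dh^4$.

These results concern gradient descent or SGD with a fixed local learning rate. They do not cover AdamW as the base optimizer, and they do not predict failure on practical losses. We have not optimized the constants or the power $48$. Two questions remain open. The first is whether Theorem 3 holds for $\tau=2$. The second is whether some sign-based method finds a stationary point in $N^{O(1+dh^4)}$ rounds for $N\ge d$, since Theorem 4 bounds only how long the signs can remain constant.

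## Appendix A. Proofs

### A.1 Proof of Theorem 1

#### A.1.1 Preliminaries

Smoothness gives $\|g_{k+1}-g_k\|\le\gamma L\|g_k\|$. Hence $\|g_k\|\le(1+\gamma L)^k\|g_0\|$ and $\|g_k-g_0\|\le((1+\gamma L)^k-1)\|g_0\|$. Also, $g_k$ is an $L(1+\gamma L)^k$-Lipschitz function of $x$. Put $\varrho=(e^h-1)/h-1$. Averaging over $k$ yields

$$\|\Delta-\nabla f\|\le\varrho\|\nabla f\|,\qquad\Delta\text{ is }(1+\varrho)L\text{-Lipschitz}.\tag{2}$$

Here $\varrho\le0.72h$ for $h\le1$, and $\varrho\le0.3$ for $h\le1/2$.

#### A.1.2 Proof of Lemma 1

Since $\gamma L\le1$, we have $f(y_{j+1})\le f(y_j)-\frac\gamma2\|g_j\|^2$. Each bracket in the definition of $\Phi$ therefore lies between $\inf f$ and $f(x)$. The bound $\|\nabla f\|\le\frac{10}7\|\Delta\|$ follows from (2).

Move the starting point along $x+sv$. All of $y_k$, $g_k$ and $\Phi$ are locally Lipschitz in $s$, so we may differentiate for almost every $s$. Since $\dot y_k=v-\gamma\sum_{j<k}\dot g_j$,

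$$\dot\Phi=\langle\Delta,v\rangle-\frac\gamma\tau\sum_{0\le j<k<\tau}\langle g_k-g_j,\dot g_j\rangle.$$

We have $\|g_k-g_j\|\le(k-j)\gamma Le^h\|g_0\|$, $\|\dot g_j\|\le Le^h\|v\|$ and $\sum_{j<k}(k-j)\le\tau^3/6$. Thus

$$|\dot\Phi-\langle\Delta,v\rangle|\le\tfrac16e^{2h}h^2\|g_0\|\|v\|\le\tfrac23h^2\|\Delta\|\|v\|,$$

with $\Delta$ evaluated at $x+sv$. Integrate over $s\in[0,1]$, using $\|\Delta(x+sv)-\Delta(x)\|\le1.3Ls\|v\|$. The resulting coefficient of $L\|v\|^2$ is $0.65(1+\frac23h^2)\le1$. ∎

#### A.1.3 Bounding the momentum error

This step follows Cutkosky and Mehta (2020) and Sun et al. (2023). Let $\ell$ be a random lag with $\Pr(\ell=0)=1-\beta_1$ and $\Pr(\ell=j)=\beta_1(1-\beta_2)\beta_2^{j-1}$ for $j\ge1$. Unrolling the recursion shows that $u_{t+1}$ is a positive multiple of

$$\bar u_t=\sum_{s\le t}\pi_s\widehat\Delta_s,\qquad\pi_s=\Pr(\ell=t-s\mid\ell\le t).$$

We have $\mathbb E[\ell\mid\ell\le t]\le\mathbb E\ell\le1/(1-\beta_2)$, and each global step has length at most $\alpha\sqrt d$. By (2),

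$$\Big\|\sum_s\pi_s\Delta(x_s)-\Delta(x_t)\Big\|\le\frac{1.3L\alpha\sqrt d}{1-\beta_2}.\tag{3}$$

Write $\widehat\Delta_s=\Delta(x_s)+\nu_s+b_s$, where $\nu_s$ is the average of the $n\tau$ gradient noises in round $s$. The $\nu_s$ are martingale differences with $\mathbb E\|\nu_s\|^2\le\sigma^2/(n\tau)$. Since $\beta_1\le\beta_2$,

$$\sum_s\pi_s^2\le\max_s\pi_s\le\frac{1-\beta_1}{1-\beta_2^{t+1}}\le(1-\beta_1)\Big(1+\frac1{(1-\beta_2)(t+1)}\Big).$$

For $T\ge1/(1-\beta_2)$, the average of $\mathbb E\|\sum_s\pi_s\nu_s\|$ over $t<T$ is therefore at most $3\sigma\sqrt{(1-\beta_1)/(n\tau)}$.

To bound $b_s$, let $M$ be the largest root-mean-square distance, over the steps of one round, between a worker's iterate and the exact iterate $y_k$. Subtracting the two recursions gives $M\le hM+\gamma\sigma\sqrt\tau$. Hence $\mathbb E\|b_s\|\le LM\le2h\sigma/\sqrt\tau$.

#### A.1.4 Convergence rate

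For any vectors $p,u$, we have $\langle p,\operatorname{sign}u\rangle\ge\|p\|_1-2\sqrt d\|u-p\|$. Apply Lemma 1 with $v=-\alpha\operatorname{sign}\bar u_t$. Since $h^2\sqrt d\le1$ and $\|\Delta\|\le\|\Delta\|_1$,

$$\Phi(x_{t+1})\le\Phi(x_t)-\tfrac\alpha3\|\Delta(x_t)\|_1+2\alpha\sqrt d\,\|\bar u_t-\Delta(x_t)\|+L\alpha^2d.$$

Sum over $t$, use $\Phi(x_0)-\Phi(x_T)\le D$, and insert the three bounds of A.1.3. This proves the first claim. The second follows from $\|\nabla f\|\le\frac{10}7\|\Delta\|_1$. ∎

### A.2 Proof of Theorem 2

Replacing $(f,\gamma)$ by $(af,\gamma/a)$ with $a>0$ preserves $h$ and all local trajectories. In part (a) we may therefore assume $\gamma=1/\tau$ and $L=h$.

#### A.2.1 Part (a)

*A rippled slope.* Put $\lambda=h/8$, $\omega=2\pi/\tau$ and $\psi(s)=s+\lambda\sin s$. Let $G(z)=\psi(\psi^{-1}(z)-\omega)$, and define $F:\mathbb R\to\mathbb R$ by $F(0)=0$ and $F'(z)=\tau(z-G(z))$. A gradient step on $F$ is the map $G$, and $G^\tau(z)=z-2\pi$. At $z=\psi(s)$,

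$$F'(z)=2\pi+\tau\lambda\big(\sin s-\sin(s-\omega)\big),\qquad|F''(z)|\le\frac{2\pi\lambda}{1-\lambda}\le0.9h.$$

The function $F'$ is $2\pi$-periodic and at least $2\pi(1-\lambda)$. Integrating against $dz=(1+\lambda\cos s)\,ds$ shows that its mean is $2\pi(1+\kappa)$, where

$$\kappa=\frac{\lambda^2\sin\omega}{2\omega}\ge\frac{h^2}{320}.$$

The inequality uses $\omega\le2\pi/3$.

*Tilting the ripples.* Define the unit vector $v$ and the positive vector $q$ by

$$v=\tfrac1{\sqrt2}\Big(1,-\tfrac1{\sqrt{d-1}},\dots,-\tfrac1{\sqrt{d-1}}\Big),\qquad q=(1,d^{-2},\dots,d^{-2}).$$

Let $p$ be the positive multiple of $q$ with $\langle v,p\rangle=2\pi$, and set

$$f_0(x)=F(\langle v,x\rangle)+\langle p-2\pi v,x\rangle.$$

Since $p-2\pi v\perp v$, the pseudo-gradient of $f_0$ equals $p$ everywhere, and $\|\nabla f_0\|\ge2\pi(1-\lambda)$. On the other hand, $f_0(x)-\langle\bar g,x\rangle$ is bounded, where $\bar g=p+\kappa\langle v,p\rangle v$. The number $\langle\bar g,\mathbf 1\rangle$ is a positive multiple of

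$$\langle q,\mathbf 1\rangle+\kappa\langle v,q\rangle\langle v,\mathbf 1\rangle\le1+\frac1d-\frac\kappa2(1-d^{-3/2})(\sqrt{d-1}-1).$$

This is negative, because the hypotheses give $\kappa\sqrt d\ge2.8$ and $d\ge30^4$.

*Bounding the function below.* Choose a smooth $\chi$ that is the identity on $[0,\infty)$, is constant far to the left, and satisfies $0\le\chi'\le1$ and $|\chi''|\le0.1h/\sup\|\nabla f_0\|^2$. Then $f=\chi\circ f_0$ is bounded below and $h$-smooth, and has bounded gradient.

Local trajectories have bounded length. So for large $M$, those that start in the half-space $\langle\bar g,x\rangle\ge M$ stay in $\{f_0>0\}$, where $f=f_0$. On this half-space $\Delta=p$, and the half-space is invariant under $x\mapsto x-\alpha\mathbf 1$ for $\alpha\ge0$. By induction, every $u_{t+1}$ is a positive multiple of $p$, and $x_t=x_0-(\sum_{s<t}\alpha_s)\mathbf 1$. Hence

$$f(x_t)=f(x_0)+|\langle\bar g,\mathbf 1\rangle|\sum_{s<t}\alpha_s+O(1)\longrightarrow+\infty.\qquad∎$$

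#### A.2.2 Part (b)

Write $x=(\zeta,z)\in\mathbb R^2\times\mathbb R^{d-2}$. Let $w=\langle\mathbf 1,z\rangle/\sqrt{d-2}$ and $p(w)=(\cos w,\sin w)$, and set

$$F(\zeta,w)=\langle\zeta,p(w)\rangle+\langle\zeta,p(w)\rangle\langle\zeta,p'(w)\rangle+5\|\zeta\|^2,\qquad f=\chi_1(\zeta)F+d^{-1/2}\chi_2(w).$$

Here $\chi_1$ is smooth, compactly supported and equal to $1$ on the unit disc. The function $\chi_2$ is smooth, equals $w$ for $w\ge-1$, and is constant for $w\le-2$. So $f$ is bounded below, and its derivatives of each positive order are bounded independently of $d$.

Let $s=\gamma\tau=h/L$. All implied constants below are absolute. We take $c$ small and $C$ large, so that $s$ is small and $s^2\sqrt d$ is large. Local trajectories that start from $\|\zeta\|\le1/2$ and $w\ge0$ do not meet the cutoffs. Gradient descent reduces to the coordinates $(\zeta,w)$, and every $z$-coordinate of $\Delta$ equals $\Delta_w/\sqrt{d-2}$.

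*The drift.* With $g=\nabla f(x)$ and $H=\nabla^2f(x)$, Taylor expansion gives

$$g_k=g-k\gamma Hg+\tbinom k2\gamma^2H^2g+\tfrac12k^2\gamma^2\nabla^3f[g,g]+O(s^3).$$

For $F$ at the origin, in the coordinates $(\zeta_1,\zeta_2,w)$, we have

$$g=(1,0,0),\qquad Hg=(10,1,0),\qquad(H^2g)_w=1,\qquad(\nabla^3F[g,g])_w=-2.$$

Thus $(g_k)_w=-\gamma^2k(k+1)/2+O(s^3)$. The main term has average $-\gamma^2(\tau^2-1)/6\le-s^2/8$. The term $d^{-1/2}w$ changes $\Delta$ by $O(d^{-1/2})$. Also, $F$ is invariant under rotating $\zeta$ by an angle and adding that angle to $w$. It follows that

$$\Delta_w\le-s^2/8+O(s^3+\|\zeta\|+d^{-1/2}).$$

Choose $r=c_0s^2$ with $c_0$ a small absolute constant. Then $\Delta_w\le-r$ on the tube $\mathcal T=\{\|\zeta\|_\infty\le r,\ w\ge0\}$.

*The restoring force.* By the same invariance, $\Delta_\zeta(0,w)=\rho\,p(w+w_0)$ for constants $w_0$ and $\rho\in(0,2]$. The Jacobian of $\Delta$ is $\nabla^2f+O(s)$, and $\|\nabla_\zeta^2F-10I\|=1$. So on $\mathcal T$,

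$$\|\Delta_\zeta-\rho\,p(w+w_0)-10\zeta\|\le3r.$$

By (3), $\|\bar u_t-\Delta(x_t)\|\le1.3L/\sqrt d\le r/2$. Therefore two facts hold while $x_t\in\mathcal T$:

- The variable $w$ increases by $\nu=\alpha\sqrt{d-2}\le r/2$ in each round.
- If $\zeta_j\ge r/2$ and $p_j(w+w_0)>-r/2$, then $\zeta_j$ decreases by $\alpha$. The mirror statement holds if $\zeta_j\le-r/2$.

*Staying in the tube.* Divide time into cycles of $M=\lceil2\pi/\nu\rceil$ rounds. In one cycle, each $\zeta_j$ moves by at most $M\alpha\le r/8$. Suppose a cycle starts with $\|\zeta\|_\infty\le3r/4$, so that it stays in $\mathcal T$.

If $|\zeta_j|\le5r/8$ at the start, then $|\zeta_j|\le3r/4$ at the end. Otherwise $|\zeta_j|\ge r/2$ throughout the cycle, and $\zeta_j$ moves toward zero whenever $w\bmod2\pi$ lies in a fixed open arc of length at least $\pi+r$. This happens in at least $(\pi+r)/\nu-1\ge M/2$ rounds, so $|\zeta_j|$ does not grow over the cycle.

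By induction, $x_t\in\mathcal T$ for all $t$. Hence $\|\nabla f(x_t)\|\ge1/2$ and $f(x_t)=t\nu/\sqrt d+O(1)\to+\infty$. ∎

### A.3 Proof of Theorem 3

We split the coordinates into blocks of size $B\asymp h^{-4}$. On each block we place a periodic function whose gradient typically has one large positive entry, with all other entries of order $-1/B$. Ripples then add a drift of order $h^2/\sqrt B$ to every coordinate, which outweighs the negative entries. The blocks share this drift, so it survives unless more than half of them are atypical.

#### A.3.1 One block

**Lemma 2.** Let $B\ge2$ and $P>0$. There are smooth functions $V,a_1,\dots,a_B$ on $\mathbb R^B$, each $P$-periodic in every coordinate, such that:

1. $0\le V\le P$, and $\nabla V$ lies in the convex hull of the vectors $e_j-\mathbf 1/B$.
2. $0\le a_j\le1$, and $\nabla V=e_j-\mathbf 1/B$ on the support of $a_j$. In particular, these supports are disjoint.
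3. $\max_ja_j=1$ outside a set of density at most $6B^6/P$.
4. The second partial derivatives of $V$, and the first and second partial derivatives of each $a_j$, are $O(B^{-3})$.

*Proof.* Define

$$W(y)=\min_{z\in\mathbb Z^B}\max_j\langle e_j-\mathbf 1/B,\,y-z\rangle.$$

Every candidate value has the form $\langle e_j-\mathbf 1/B,y\rangle+l/B$ with $l\in\mathbb Z$. These values are nonnegative and form a discrete set, so the minimum is attained. The function $W$ is Lipschitz and $\mathbb Z^B$-periodic, and $0\le W\le1$.

Two distinct affine functions of the above form can agree only on

$$\mathcal H=\{y:\ B(y_j-y_{j'})\in\mathbb Z\text{ for some }j\ne j'\}.$$

By continuity, $W$ equals a single one of them on each component of the complement of $\mathcal H$.

Put $\delta=B^3/P$. Let $U_j$ be the set of points at $\ell_\infty$-distance more than $2\delta$ from $\mathcal H$ where $\nabla W=e_j-\mathbf 1/B$. Let $\mathcal M$ denote convolution with a product of $B$ copies of a fixed smooth probability density, scaled to $[-\delta,\delta]$. Set

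$$V(y)=P\,(\mathcal MW)(y/P),\qquad a_j(y)=(\mathcal M1_{U_j})(y/P).$$

Item 1 is immediate. If $a_j(y)>0$, the $\delta$-cube around $y/P$ lies in a component where $\nabla W=e_j-\mathbf 1/B$, which gives item 2.

If $y/P$ is more than $3\delta$ from $\mathcal H$, then some $a_j(y)=1$. At any other point, some $B(y_j-y_{j'})/P$ is within $6B\delta$ of an integer. These points have density at most $\binom B2\cdot12B\delta\le6B^6/P$, which gives item 3.

For item 4, differentiate the kernel. The convolved functions $1_{U_j}$ and $\partial_lW$ are bounded by $1$, and each derivative contributes a factor $O(1/(P\delta))=O(B^{-3})$. ∎

#### A.3.2 Drift of coupled ripples

**Lemma 3.** Let $\tau\ge3$, $\omega=2\pi/\tau$ and $0<\lambda\le1$. Let $J$ be an index set with $|J|\le K$. Let $A_j\in[0,\lambda]$ and $Q_{jl}=1_{j=l}+q$, where $0\le q\le1/K$. Suppose that

$$\theta_{j,k+1}=\theta_{j,k}-\omega-\frac1\tau\Big(\sum_{l\in J}Q_{jl}A_l\sin\theta_{l,k}+e_{j,k}\Big),\qquad|e_{j,k}|\le\lambda^2.$$

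Then

$$S:=\frac1\tau\sum_{k<\tau}\sum_{j\in J}A_j\sin\theta_{j,k}\le-\frac1{21}\sum_jA_j^2+12K\lambda^3.$$

*Proof.* Put $\phi_{j,k}=\theta_{j,0}-k\omega$. The rows of $Q$ sum to at most $2$, so $|\phi_{j,k}-\theta_{j,k}|\le3\lambda$. Substituting this back into the recursion shows that $\phi_{j,k}-\theta_{j,k}$ is within $7\lambda^2$ of

$$r_{j,k}=\frac1\tau\sum_lQ_{jl}A_l\sum_{i<k}\sin\phi_{l,i}=\sum_lQ_{jl}A_l\,\frac{\cos(\phi_{l,k}+\frac\omega2)-\cos(\phi_{l,0}+\frac\omega2)}{2\tau\sin\frac\omega2}.$$

Taylor's theorem then gives

$$|\sin\theta_{j,k}-\sin\phi_{j,k}+r_{j,k}\cos\phi_{j,k}|\le7\lambda^2+\tfrac12(3\lambda)^2\le12\lambda^2.$$

Since $\tau\ge3$, both $\sum_{k<\tau}e^{\mathrm ik\omega}$ and $\sum_{k<\tau}e^{2\mathrm ik\omega}$ vanish. Averaging over $k$, we find that $S$ is within $12K\lambda^3$ of

$$-\frac{1}{4\tau\sin\frac\omega2}\sum_{j,l}Q_{jl}A_jA_l\cos\big(\theta_{l,0}-\theta_{j,0}+\tfrac\omega2\big)=-\frac{\cot(\pi/\tau)}{4\tau}\Big(\sum_jA_j^2+q\Big|\sum_jA_je^{\mathrm i\theta_{j,0}}\Big|^2\Big).$$

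The equality uses the symmetry of $Q$. The factor $\cot(\pi/\tau)/(4\tau)$ increases with $\tau$ and exceeds $1/21$ at $\tau=3$. ∎

#### A.3.3 The hard function

Let $C_0$ be a large absolute constant, and put

$$\lambda=\frac h{4000},\qquad B=\lceil C_0h^{-4}\rceil,\qquad K=\lfloor d/B\rfloor,\qquad\mu=\frac1{\sqrt{dK}},\qquad v_j=e_j-\mu\mathbf 1\in\mathbb R^d.$$

We take the constant $C$ of the theorem large enough that $K\ge1$ and $N\ge576B^{12}$. Then $B\le d/K\le2B$, and so

$$\frac1{\sqrt{2B}}\le\mu K\le1,\qquad2\le\mu d\le\sqrt{2B},\qquad\langle v_j,v_l\rangle=1_{j=l}+q,\tag{4}$$

where $q=1/K-2\mu\in[0,1/K]$.

The rescaling in A.2 and the dilation $f\mapsto a^2f(\cdot/a)$ both preserve $h$ and $N$. We may therefore assume $\gamma=1/\tau$, $L=h$ and $\epsilon=4\sqrt K$, so that $D=16KN/h$.

Choose disjoint blocks $I_1,\dots,I_K$ of $B$ coordinates each, and apply Lemma 2 with $P=N$ on each block. For $j\in I_i$, write $a_j(x)$ for the corresponding cutoff evaluated at $x_{I_i}$. Define

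$$f(x)=\frac{2\pi B}{B-1}\sum_{i=1}^KV(x_{I_i})-\lambda\sum_{i=1}^K\sum_{j\in I_i}a_j(x)\cos\langle v_j,x\rangle.$$

Call $j$ *active* at $x$ if $x$ lies in the support of $a_j$. Each block has at most one active index. Hence $\sup f-\inf f\le K(7N+2\lambda)\le D$.

Let $b(x)$ be the gradient of the first term of $f$. Its entries lie in $[-2\pi/(B-1),2\pi]$ and sum to zero, and $b_j(x)=2\pi$ for every active $j$. We have

$$\nabla f(x)=b(x)+\lambda\sum_ja_j(x)\sin\langle v_j,x\rangle\,v_j-\lambda\sum_j\cos\langle v_j,x\rangle\,\nabla a_j(x).\tag{5}$$

In particular, $\|\nabla f\|_\infty\le2\pi+2\lambda+O(B^{-3})\le7$.

*Smoothness.* By (4), the matrix whose columns are the active $v_j$ has squared norm at most $2$. The Hessian of $f$ has three kinds of terms:

- The terms in $v_jv_j^\top$ have total norm at most $2\lambda$.
- The terms in $\nabla^2V$ and $\nabla^2a_j$ are block diagonal, with norm $O(B^{-2})$.
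- The terms in $v_j\nabla a_j^\top$ and their transposes have total norm $O(B^{-5/2})$, because the active $\nabla a_j$ lie in different blocks.

Thus $\|\nabla^2f\|\le2\lambda+O(B^{-2})\le h$.

#### A.3.4 The signs at a typical point

Let $E$ be the set of points at which fewer than $K/2$ blocks contain an index $j$ with $a_j=1$. This set is $N$-periodic in every coordinate, and the blocks of a uniform point of $[0,N]^d$ are independent. By item 3 of Lemma 2, the density of $E$ is at most

$$2^K(6B^6/N)^{K/2}\le N^{-K/4}\le N^{-dh^4/(16C_0)}.$$

Fix $x\notin E$, and let $J$ be its set of active indices. Put $b=b(x)$, $A_j=\lambda a_j(x)$ and $\theta_{j,k}=\langle v_j,y_k\rangle$.

The local iterates satisfy $\|y_k-x\|_\infty\le7$. Each $a_j$ and each entry of $b(\cdot)$ depends on at most $B$ coordinates, so it changes by $O(B^{-2})$ between $x$ and $y_k$. At most $2K$ indices are active at one of these two points. By (4) and (5),

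$$g_k=b+\sum_{j\in J}A_j\sin\theta_{j,k}\,v_j+\xi_k,\qquad\|\xi_k\|_\infty=O(B^{-2})\le1/B.\tag{6}$$

For $j\in J$, we have $\langle v_j,b\rangle=2\pi$. For large $C_0$, we also have $|\langle v_j,\xi_k\rangle|\le(1+\sqrt{2B})/B\le\lambda^2$. Taking the inner product of $y_{k+1}=y_k-g_k/\tau$ with $v_j$ therefore gives the recursion of Lemma 3. At least $K/2$ of the $A_j$ equal $\lambda$, so

$$S\le-\frac{K\lambda^2}{42}+12K\lambda^3\le-\frac{K\lambda^2}{50}.$$

Now average (6) over $k$. Every coordinate receives the contribution $-\mu S$. For $l\notin J$,

$$\Delta_l(x)\ge-\frac{2\pi}{B-1}-\mu S-\frac1B\ge\frac{\lambda^2}{50\sqrt{2B}}-\frac8B>0,$$

because $\lambda^2\sqrt B\ge\sqrt{C_0}/4000^2$ is large. For $l\in J$, we have $\Delta_l(x)\ge2\pi-\lambda-1/B>0$.

Finally, (6) with $k=0$ gives $\partial_lf(x)\ge2\pi-2\lambda-1/B\ge6$ for $l\in J$. Hence $\|\nabla f(x)\|\ge6\sqrt{K/2}>\epsilon$. This proves (a).

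#### A.3.5 The round lower bound

We use the standard device of hiding the exceptional set by a random translation. Fix the internal randomness of the method. Let $x_0,\dots,x_{T-1}$ be its queries and $x_T$ its output when every observation equals $\mathbf 1$.

Draw $z$ uniformly from $[0,N]^d$. With probability at least $1-(T+1)N^{-cdh^4}$, none of the points $x_t+z$ lies in $E$. Suppose this happens, and run the method on $f(\cdot+z)$. A nonzero nonnegative combination of positive vectors is positive, so by induction every observation equals $\mathbf 1$. The output is then $x_T$, which is not $\epsilon$-stationary.

Averaging over the internal randomness and then fixing a suitable $z$ proves (b). ∎

### A.4 Proof of Theorem 4

Let $B=\min\{d,\lfloor h^{-4}/16\rfloor\}$. Partition the coordinates into $K=\lceil d/B\rceil\le1+32dh^4$ blocks $I_i$, each of size at most $B$. Put $\alpha=\epsilon/(20LB\sqrt K)$ and

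$$\Lambda=\Big\{-\alpha\sum_in_i\mathbf 1_{I_i}:\ n_i\in\mathbb Z,\ 0\le n_i\le400dN\Big\}.$$

Suppose that $\operatorname{sign}\Delta(x)=\mathbf 1$ and $\|\nabla f(x)\|>\epsilon$. By Lemma 1, $\|\Delta\|>0.7\epsilon$, where $\Delta=\Delta(x)$. Set

$$c_i=\big\lceil\sqrt K\,\|\Delta_{I_i}\|/\|\Delta\|\big\rceil,\qquad v=-\alpha\sum_ic_i\mathbf 1_{I_i}.$$

Then $\sum_ic_i^2\le4K$, so $\|v\|\le2\alpha\sqrt{BK}$. Since $\Delta$ is positive, $\langle\Delta,\mathbf 1_{I_i}\rangle\ge\|\Delta_{I_i}\|$, and so $\langle\Delta,v\rangle\le-\alpha\sqrt K\|\Delta\|$. Lemma 1 and $h^2\sqrt B\le1/4$ give

$$\Phi(x)-\Phi(x+v)\ge\tfrac23\alpha\sqrt K\|\Delta\|-4L\alpha^2BK\ge\frac{\epsilon^2}{100LB}.$$

Starting from any point, this move can be made at most $100BN$ times, since $\Phi$ varies by at most $D$. We thus reach a point where $\operatorname{sign}\Delta\ne\mathbf 1$ or $\|\nabla f\|\le\epsilon$. The accumulated coefficient of each block is at most $200BN\sqrt K\le400dN$, so the total displacement lies in $\Lambda$.

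For the last claim, the $|\Lambda|$ translates $E-v$ with $v\in\Lambda$ cover $\mathbb R^d$. Hence $E$ has density at least $1/|\Lambda|$. ∎
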